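# Three Eighths of the Dimension: The Smoothness Threshold of the Stochastic Equicontinuity Method in Partially Linear Regression with Separately Fitted First Stages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much smoothness is needed to apply the stochastic equicontinuity method of Andrews (1993) to Robinson's estimator of the partially linear model. The data are iid, the linear regressor is scalar, the $k$ nonparametric regressors have a density bounded above and away from zero on a cube, and the errors have bounded conditional fourth moments. Both nuisance regressions have smoothness $q$. Each is fitted without access to the dependent variable of the other. The fits are otherwise arbitrary and may share random numbers.

The first part of the paper constructs fits that satisfy the method's equicontinuity and negligible bias conditions whenever $q>3k/8$. The usual requirement is $q>k/2$. The second part shows that no such fits exist when $q\le 3k/8$, even if the function class and its pseudometric are chosen with knowledge of the true distribution. For $k/4<q<3k/8$, the best rate of convergence compatible with equicontinuity has exponent $6q/(3k+4q)$. The lower bound is obtained from communication complexity.

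## 1. INTRODUCTION

This paper studies the reach of a standard method for proving asymptotic normality of semiparametric estimators. The method is set out in Section 3.4 of Andrews (1993). It requires that a preliminary nonparametric estimator be consistent and fall in a class of functions over which an empirical process is stochastically equicontinuous. It also requires control of the bias that this estimator induces in the estimating equations.

For functions of $k$ variables, Andrews verifies the first requirement with smoothness classes of order $q>k/2$, his types III, V, and VI. A ball of less smooth functions is too large. This fact does not locate the limit of the method, because the class need not be a smoothness ball. It only has to contain the likely values of one estimator under one distribution. We ask how far $q$ can be lowered when the estimator, the class, and the pseudometric are all free to be chosen.

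We answer this question for the unweighted version of Andrews' Example 5, which is Robinson's (1988) estimator of the partially linear model. We assume iid data, a scalar linear regressor, and the density and moment conditions of Section 2. The regression of $Y$ on $Z$ is to be fitted without using $X$, and that of $X$ on $Z$ without using $Y$. Shared randomization is allowed.

In this setting, equicontinuity and negligible bias can hold throughout the model if and only if $q>3k/8$. Root-$T$ consistent estimation is known to be possible for all $q>k/4$. Thus the method can close exactly half of the gap between $k/2$ and $k/4$. We also find the exponent of the best attainable rate in the other half.

Section 2 states the problem and reviews related work. Section 3 gives the construction, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in an Appendix.

## 2. STOCHASTIC EQUICONTINUITY IN THE PARTIALLY LINEAR MODEL

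### 2.1. Framework

The observations $W_t=(Y_t,X_t,Z_t)$, $t\le T$, are iid with distribution $P$ on $\mathbb R\times\mathbb R\times[0,1]^k$. They satisfy

(2.1) $\quad Y_t=X_t\theta_0+g(Z_t)+U_t,\qquad X_t=\tau_{20}(Z_t)+V_t,$

where $E(U_t|X_t,Z_t)=0$ and $E(V_t|Z_t)=0$. The regression of $Y_t$ on $Z_t$ is $\tau_{10}=g+\theta_0\tau_{20}$. Let $\tau_0=(\tau_{10},\tau_{20})$.

DEFINITION: A function $f$ on $[0,1]^k$ is *$q$-smooth* if, for some $C<\infty$, on every subcube of side $h$ it is uniformly within $Ch^q$ of a polynomial of degree at most $\lfloor q\rfloor$.

For non-integer $q$ this is the Hölder condition of order $q$. For integer $q$ it is the slightly weaker Zygmund condition.

Let $\mathcal P_q$ be the set of distributions that satisfy (2.1) and the following assumptions.

ASSUMPTION A: *$g$ and $\tau_{20}$ are $q$-smooth.*

ASSUMPTION B: *$Z_t$ has a density that is bounded above and away from zero on $[0,1]^k$.*

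ASSUMPTION C: *$E(U_t^4|X_t,Z_t)$ and $E(V_t^4|Z_t)$ are bounded, and $EV_t^2>0$.*

Let $\mathcal P_q^0$ be the subset of $\mathcal P_q$ in which $\theta_0=0$, $Z_t$ is uniform, $U_t$ and $V_t$ are standard normal, and $Z_t,U_t,V_t$ are independent.

We write $\langle b,c\rangle_T=T^{-1}\sum_1^T b_tc_t$, with norm $\|\cdot\|_T$. In such expressions a function of $z$ stands for its vector of values at $Z_1,\dots,Z_T$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2[0,1]^k$. The uniform norm is $\|\cdot\|_\infty$, and the Euclidean norm is $|\cdot|$. We abbreviate "with probability tending to one" by wp$\to1$.

A *first stage* is a sequence of estimators $\hat\tau=(\hat\tau_1,\hat\tau_2)$ whose realizations are bounded measurable functions. Robinson's estimator and its moment function are

(2.2) $\quad\hat\theta=\langle Y-\hat\tau_1,X-\hat\tau_2\rangle_T\,/\,\|X-\hat\tau_2\|_T^2,$

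$\qquad\quad m(w,\theta,\tau)=[y-\tau_1(z)-(x-\tau_2(z))\theta]\,[x-\tau_2(z)].$

Let $\bar m_T(\tau)=T^{-1}\sum_1^Tm(W_t,\theta_0,\tau)$ and $\Delta_j=\tau_j-\tau_{j0}$. The bias and the empirical process are

(2.3) $\quad\bar m^*(\tau)=E\bar m_T(\tau)=\int(\Delta_1-\theta_0\Delta_2)\Delta_2\,dP,\qquad \nu_T(\tau)=\sqrt T\,(\bar m_T(\tau)-\bar m^*(\tau)).$

The next two conditions are (3.36) and the first alternative of (3.31) in Andrews (1993).

CONDITION SE: *There are a class $\mathcal T$ of pairs of bounded measurable functions, containing $\tau_0$, and a pseudometric $\rho$ on $\mathcal T$ such that*

(i) *for every $\varepsilon>0$,* $\ \lim_{\delta\downarrow0}\limsup_{T}P^*\big(\sup_{\rho(\tau,\tilde\tau)<\delta}|\nu_T(\tau)-\nu_T(\tilde\tau)|>\varepsilon\big)=0$,

(ii) $\hat\tau\in\mathcal T$ wp$\to1$, *and*

(iii) $\rho(\hat\tau,\tau_0)\xrightarrow{p}0$.

CONDITION NB: $\sqrt T\,\bar m^*(\hat\tau)\xrightarrow{p}0$.

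Here $P^*$ is outer probability. Both $\mathcal T$ and $\rho$ may depend on $P$. Condition SE implies $\nu_T(\hat\tau)-\nu_T(\tau_0)\xrightarrow{p}0$, and hence

(2.4) $\quad\|X-\hat\tau_2\|_T^2\,(\hat\theta-\theta_0)=\bar m_T(\hat\tau)=\langle U,V\rangle_T+\bar m^*(\hat\tau)+o_p(T^{-1/2}).$

Condition NB makes the bias term in (2.4) negligible.

DEFINITION: A first stage is *separately fitted* if $\hat\tau_1(z)$ is a measurable function of $z$, $\{(Y_t,Z_t):t\le T\}$, and $R$, and $\hat\tau_2(z)$ is a measurable function of $z$, $\{(X_t,Z_t):t\le T\}$, and $R$. Here $R$ is a random vector that is independent of the data and whose distribution does not depend on $P$.

Any two regression procedures that are run and tuned on their own data qualify. They may differ from each other, be nonlinear or undersmoothed, and use different parts of the sample.

### 2.2. Review of Related Results

The method is developed in Andrews (1993, 1994). In its usual application the restriction $q>k/2$ arises twice. It makes the entropy integral of a smoothness ball finite. It also makes the optimal nonparametric rate $T^{-q/(2q+k)}$ faster than $T^{-1/4}$, so that Condition NB follows from the Cauchy–Schwarz inequality.

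Other arguments avoid Condition SE. Donald and Newey (1994) show by direct calculation that undersmoothed series estimation of (2.1) is root-$T$ consistent for $q>k/4$. Chernozhukov et al. (2018) use cross-fitting, and Chen, Syrgkanis, and Austern (2022) use stability of the first stage. Newey and Robins (2018) reach $q>k/4$ for the expected conditional covariance by double cross-fitting.

The closest negative results are of three kinds. McGrath and Mukherjee (2022) find which tuning and sample splitting schemes are necessary for wavelet first stages. Balakrishnan, Kennedy, and Wasserman (2023) give lower bounds when only the accuracy of the first stage is known. Escanciano and Gazzei (2026) give an estimator that converges faster than $T^{-1/4}$ but for which equicontinuity fails. These results do not bound the performance of all first stages that satisfy Condition SE, and we know of no earlier result that does.

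## 3. SUFFICIENCY VIA RANDOM PROJECTION

### 3.1. The Construction

We begin with a heuristic description. A ball of dimension $p$ and radius $s$ makes a negligible contribution to the empirical process when $s\sqrt p\to0$. A series estimator with $K$ terms fluctuates in a ball of radius about $\eta=\sqrt{K/T}$. It therefore needs $K$ to be of smaller order than $\sqrt T$, and then its bias $K^{-2q/k}$ is too large when $q\le k/2$.

The terms beyond the first $\sqrt T$ affect $\hat\theta$ only through inner products. Inner products are approximately preserved by a common random projection, as in Johnson and Lindenstrauss (1984). Vectors of length $\eta$ can be given almost $\eta^{-2}$ dimensions without harming equicontinuity. Their inner product is then preserved to within about $\eta^3$. Thus $K$ can be almost $T^{2/3}$, which is enough when $q>3k/8$.

We now give the details. Suppose $q>k/4$, and let

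(3.1) $\quad a=\min\{q/k,\,2/5\},\qquad\eta=T^{-2a/(3+4a)},\qquad K_0\asymp T^{2/(3+4a)},\qquad K_1\asymp T^{3/(3+4a)},$

where $K_0\le K_1$ are powers of $2^k$. Then $K_0^{-a}\asymp\sqrt{K_1/T}\asymp\eta$ and $K_1^{-2a}\asymp\eta^3$.

Choose $\kappa>0$ so small that $\eta T^{3\kappa}\to0$ and $K_0T^{\kappa-1/2}\to0$. If $q>3k/8$, require also that $\eta^3T^{2\kappa}=o(T^{-1/2})$. Set

(3.2) $\quad d=\lceil\eta^{-2}T^{-4\kappa}\rceil,\qquad\alpha=\eta T^\kappa.$

Since $\eta^{-2}=O(K_0^{4/5})$, we have $2d\le K_0$ for large $T$. We consider only such $T$.

For $i=0,1$, divide $[0,1]^k$ into $K_i$ equal cubes. Let $\mathcal V_i$ be the space of functions that are polynomials of degree at most $\lfloor q\rfloor$ on each cube, and let $\Pi_i$ be the corresponding $T\times T$ least squares projection matrix. Let $\bar\tau_1,\bar\tau_2\in\mathcal V_0$ be the least squares fits to $Y$ and $X$, taken of minimal $L^2$ norm if they are not unique. The residuals are $\tilde Y=(I-\Pi_0)Y$ and $\tilde X=(I-\Pi_0)X$.

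Let $R$ be a $d\times T$ matrix of independent $N(0,1/(dT))$ variables, and put

(3.3) $\quad u_1=R\Pi_1\tilde Y,\qquad v_1=R\tilde Y,\qquad u_2=R\Pi_1\tilde X,\qquad v_2=R\tilde X.$

Let $\beta$ be the solution in $[0,\alpha/2]$ of

(3.4) $\quad\beta(\alpha-\beta)|v_2|^2=\|\Pi_1\tilde X\|_T^2+|u_2|^2,$

with $\beta=0$ if there is no unique solution.

Finally, fix disjoint sets $J_1,\dots,J_{2d}$, each a union of $\lfloor K_0/(2d)\rfloor$ of the $K_0$ cubes. Let $e_i=1_{J_i}/\|1_{J_i}\|_T$, with $e_i=0$ if $J_i$ contains no observation. Define

(3.5) $\quad\hat\tau_1=\bar\tau_1+\sum_{i=1}^d(u_{1i}e_i+\alpha v_{1i}e_{d+i}),\qquad \hat\tau_2=\bar\tau_2+\sum_{i=1}^d(-u_{2i}e_i+\beta v_{2i}e_{d+i}).$

This first stage is separately fitted. The $u$ terms cancel the inner product of $\Pi_1\tilde Y$ and $\Pi_1\tilde X$. The $v$ terms cancel the remaining bias, which is proportional to $\theta_0$, although neither fit has an estimate of $\theta_0$.

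### 3.2. Properties of the Estimator

Let

(3.6) $\quad\gamma=\dfrac{6q}{3k+4q}.$

Note that $\gamma$ increases with $q$ and equals $1/2$ at $q=3k/8$.

THEOREM 1: *Let $q>k/4$. The first stage* (3.5) *has the following properties at every $P\in\mathcal P_q$.*

(a) *Condition* SE *holds with $\rho$ equal to the uniform metric. The class $\mathcal T$ can be covered by $\exp(Cr^{-(2-\kappa)})$ uniform balls of radius $r$ for all $r\in(0,1]$, for some $C<\infty$.*

(b) *If $q>3k/8$, then Condition* NB *holds and*
$$\sqrt T(\hat\theta-\theta_0)\xrightarrow{d}N\big(0,\;E(U_t^2V_t^2)/(EV_t^2)^2\big).$$

(c) *If $q\le3k/8$, then $\bar m^*(\hat\tau)$ and $\hat\theta-\theta_0$ are $O_p(T^{-\gamma+2\kappa})$.*

COMMENTS: 1. The entropy bound in part (a) has the same form as that of a type III class. Equicontinuity follows from Theorem 1 of Andrews (1993), so the gain comes entirely from the choice of $\hat\tau$ and $\mathcal T$.

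2. The construction uses neither sample splitting nor the density of $Z_t$. It does use $q$. Its purpose is to show what the method permits, and we do not propose it as a practical replacement for the series estimator.

## 4. NECESSITY VIA COMMUNICATION COMPLEXITY

We next show that no separately fitted first stage improves on the exponent in Theorem 1. This is so even in the submodel with uniform regressors and normal errors.

THEOREM 2: *Let $0<q\le3k/8$. Suppose a separately fitted first stage satisfies Condition* SE *at every $P\in\mathcal P_q^0$. Then there is a $P\in\mathcal P_q^0$ at which*

(a) *$T^\gamma\bar m^*(\hat\tau)$ does not converge to zero in probability, and*

(b) *if $q<3k/8$, $T^\gamma(\hat\theta-\theta_0)$ does not converge to zero in probability. In particular, $\hat\theta$ is not root-$T$ consistent.*

Since $\kappa$ can be taken arbitrarily small, the two theorems give the following result.

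COROLLARY: *A separately fitted first stage that satisfies Conditions* SE *and* NB *at every $P\in\mathcal P_q$ exists if and only if $q>3k/8$. For $k/4<q<3k/8$, $\gamma$ is the supremum of the numbers $c$ for which some separately fitted first stage satisfies Condition* SE *and $\hat\theta-\theta_0=O_p(T^{-c})$ at every $P\in\mathcal P_q$.*

COMMENTS: 1. The distribution in Theorem 2 is fixed as $T\to\infty$. No uniformity in $P$ and no moment bounds on $\hat\tau$ are assumed. For $q<3k/8$, part (a) also excludes the second alternative in Andrews' (3.31), under which $\sqrt T\bar m^*(\hat\tau)$ is asymptotically normal.

2. The proof treats the two fits as two parties who can exchange messages. Each regression function contains many small bumps, whose heights are either the same in the two functions or independent. If the bias is small, certain inner products involving the fits reveal which case holds.

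Condition SE implies that each fit can be described to accuracy $n^{-1/2}$ with order $n$ bits. The inner product of the two remainders can then be estimated to accuracy $n^{-3/2}$ with order $n$ further bits. The parties could therefore detect a small correlation with less communication than a theorem of Hadar, Liu, Polyanskiy, and Shayevitz (2019) allows.

3. The main obstacle is that $\mathcal T$ depends on $P$, so the parties cannot use it to describe their fits. Lemmas 2 and 3 in the Appendix remove this dependence.

4. Neither hypothesis of Theorem 2 can be dropped when $k/4<q<3k/8$. The Donald–Newey estimator $\tilde\theta$ has the form (2.2) with a separately fitted first stage, and it is root-$T$ consistent.

If instead joint fitting is allowed, take $\hat\tau_2=\bar\tau_2+\eta$ and $\hat\tau_1=\bar\tau_1+\hat c$, where
$$\hat c=\tilde\theta\eta-\langle\tilde Y-\tilde\theta\tilde X,\tilde X\rangle_T/\eta .$$
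Then $\hat\theta=\tilde\theta$. Equation (A.1) below gives $\hat c=O_p(\eta)$, so the proof of Theorem 1(a) applies with constants in place of step functions. This adjustment is in the spirit of the targeting step of van der Laan and Rubin (2006).

## 5. CONCLUSION

For Robinson's estimator with a separately fitted first stage, and under Assumptions A–C, Conditions SE and NB can be met throughout the model exactly when $q>3k/8$. Between $3k/8$ and $k/2$, what fails is the usual choice of estimator and function class. Between $k/4$ and $3k/8$, root-$T$ consistency with separate fits remains possible, but only by violating Condition SE. We have not determined the threshold for nuisance functions of unequal smoothness, or the best rate when $q\le k/4$.

## APPENDIX

PROOF OF THEOREM 1: Constants in this proof may depend on $P$.

*Step 1: Preliminary bounds.* For $i=0,1$, let $D_i=\langle g+U,(I-\Pi_i)(\tau_{20}+V)\rangle_T$. By Assumption A, $\|(I-\Pi_i)f\|_T\le CK_i^{-a}$ for $f=g,\tau_{10},\tau_{20}$. By Assumption C, $\langle(I-\Pi_i)g,V\rangle_T$ and $\langle U,(I-\Pi_i)\tau_{20}\rangle_T$ have second moments $O(K_i^{-2a}/T)$. Conditioning on the regressors gives
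$$E\langle U,\Pi_iV\rangle_T^2\le CT^{-1}E\|\Pi_iV\|_T^2=O(K_i/T^2).$$
Hence, as in Donald and Newey (1994),

(A.1) $\quad D_i=\langle U,V\rangle_T+O(K_i^{-2a})+o_p(T^{-1/2}).$

Also, $\|\Pi_1U\|_T$ and $\|\Pi_1V\|_T$ are $O_p(\sqrt{K_1/T})$. Since $\mathcal V_0\subset\mathcal V_1$, it follows that

(A.2) $\quad\|\Pi_1\tilde Y\|_T+\|\Pi_1\tilde X\|_T+\|\tilde X-V\|_T=O_p(\eta),\qquad\|\tilde Y\|_T=O_p(1).$

Let $b,c\in\mathbb R^T$ be functions of the data. Given the data, $(Rb)'(Rc)$ has mean $\langle b,c\rangle_T$ and variance at most $2\|b\|_T^2\|c\|_T^2/d$, and the coordinates of $Rb$ are $N(0,\|b\|_T^2/d)$. Thus

(A.3) $\quad(Rb)'(Rc)=\langle b,c\rangle_T+\|b\|_T\|c\|_T\,O_p(d^{-1/2}),\qquad\max_i|(Rb)_i|=\|b\|_T\,O_p\big(\sqrt{(\log T)/d}\big).$

In particular, $|v_2|^2\xrightarrow{p}EV_t^2>0$, and the right side of (3.4) is $O_p(\eta^2)=o_p(\alpha^2)$. So (3.4) has a unique solution in $[0,\alpha/2]$ wp$\to1$. Since $\alpha-\beta\ge\alpha/2$, we have $\alpha\beta=O_p(\eta^2)$.

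Each $J_i$ has volume at least $1/(4d)$. By Assumption B and Bernstein's inequality, wp$\to1$ every $J_i$ contains observations and $\max_i\|e_i\|_\infty\le C\sqrt d$.

*Step 2: The estimating equation.* On the events just described, the $e_i$ are orthonormal under $\langle\cdot,\cdot\rangle_T$. They belong to $\mathcal V_0$, so they are orthogonal to $\tilde Y$ and $\tilde X$. With $\tilde U=\tilde Y-\theta_0\tilde X$, this gives
$$\bar m_T(\hat\tau)=\langle\tilde U,\tilde X\rangle_T-u_1'u_2-\theta_0|u_2|^2+\alpha\beta(v_1-\theta_0v_2)'v_2+\theta_0\beta(\alpha-\beta)|v_2|^2.$$
Moreover,
$$\langle\tilde U,\tilde X\rangle_T=D_0=D_1+\langle\Pi_1\tilde Y,\Pi_1\tilde X\rangle_T-\theta_0\|\Pi_1\tilde X\|_T^2.$$
Using (3.4), we obtain
$$\bar m_T(\hat\tau)=D_1+\big[\langle\Pi_1\tilde Y,\Pi_1\tilde X\rangle_T-u_1'u_2\big]+\alpha\beta\,(R\tilde U)'(R\tilde X).$$
The term in brackets is $O_p(\eta^2d^{-1/2})$ by (A.2) and (A.3). The last term has the same order, because (A.1) and (A.3) give $(R\tilde U)'(R\tilde X)=D_0+O_p(d^{-1/2})=O_p(d^{-1/2})$. Since $\eta^2d^{-1/2}\le\eta^3T^{2\kappa}$ and $K_1^{-2a}\asymp\eta^3$,

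(A.4) $\quad\bar m_T(\hat\tau)=\langle U,V\rangle_T+o_p(T^{-1/2})+O_p(\eta^3T^{2\kappa}).$

*Step 3: The location of $\hat\tau$.* Let $p_{jT}$ be the $L^2(P)$ projection of $\tau_{j0}$ on $\mathcal V_0$. This projection acts cube by cube. By Assumption B and the equivalence of norms on polynomials of fixed degree, it is bounded in the uniform norm, uniformly in $K_0$. Hence $\|p_{jT}-\tau_{j0}\|_\infty\le C\eta$.

We also have

(A.5) $\quad\|\bar\tau_j-p_{jT}\|_\infty=O_p\big(\sqrt{K_0(\log T)/T}\big).$

To verify this for $j=1$, take a Lebesgue orthonormal basis $\{\psi_l\}$ of $\mathcal V_0$ in which each function is supported on one cube and bounded by $C\sqrt{K_0}$. The sample Gram matrix is block diagonal with blocks of fixed size. By Bernstein's inequality, its smallest eigenvalue is bounded away from zero wp$\to1$.

The variables $\zeta_t=Y_t-p_{1T}(Z_t)$ satisfy $E\zeta_t\psi_l(Z_t)=0$ and $E(\zeta_t^4|Z_t)\le C$. Truncation at $T^{1/4}\log T$ changes none of them wp$\to1$, and it changes $E\zeta_t\psi_l(Z_t)$ by $O(T^{-3/4})$. Because $K_0=o(T^{1/2-\kappa})$, Bernstein's inequality gives $\max_l|\langle\zeta,\psi_l\rangle_T|=O_p(\sqrt{(\log T)/T})$. Solving the normal equations block by block yields (A.5). The case $j=2$ is the same.

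By Step 1 and the disjointness of the $J_i$, $\|\hat\tau_j-\bar\tau_j\|_\infty=O_p(\alpha\sqrt{\log T})$. Therefore, wp$\to1$, $\hat\tau_j$ belongs to the nonrandom set
$$\mathcal S_{jT}=p_{jT}+\mathcal B_T+\mathcal C_T.$$
Here $\mathcal B_T$ is the uniform ball of radius $\sqrt{K_0/T}\log T$ in $\mathcal V_0$, and $\mathcal C_T$ is the uniform ball of radius $\alpha\log T$ in the span of $1_{J_1},\dots,1_{J_{2d}}$. For each of these balls, the dimension $p$ and radius $s$ satisfy

(A.6) $\quad p\le C\sqrt T,\qquad s\sqrt p\le CT^{-\kappa/2}.$

*Step 4: Entropy.* Let $\mathcal T_j=\{\tau_{j0}\}\cup\bigcup_T\mathcal S_{jT}$ and $\mathcal T=\mathcal T_1\times\mathcal T_2$. Every element of $\mathcal S_{jT}$ is uniformly within $CT^{-\kappa/2}$ of $\tau_{j0}$. This gives parts (ii) and (iii) of Condition SE. It also shows that one ball of radius $r$ covers all the sets $\mathcal S_{jT}$ with $T>(C/r)^{2/\kappa}$.

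Consider a ball of dimension $p$ and radius $s$ that satisfies (A.6). The logarithm of its cover number at radius $r$ is zero if $s\le r$. Otherwise it is at most
$$p\log(1+2s/r)\le2p(s/r)^{2-\kappa}=2p^{\kappa/2}(s\sqrt p)^{2-\kappa}r^{-(2-\kappa)}\le Cr^{-(2-\kappa)}.$$
Combining covers of $\mathcal B_T$ and $\mathcal C_T$, and taking the union over $T\le(C/r)^{2/\kappa}$, gives the cover number bound in part (a).

The class $\mathcal T$ is uniformly bounded. With $\bar M(W_t)=C(1+|U_t|)(1+|V_t|)$, we have
$$|m(\cdot,\theta_0,\tau)|\le\bar M,\qquad|m(\cdot,\theta_0,\tau)-m(\cdot,\theta_0,\tilde\tau)|\le\bar M\,\|\tau-\tilde\tau\|_\infty$$
on $\mathcal T$, and $E\bar M^4<\infty$. So the $L^2(Q)$ cover numbers $N_2$ of $\mathcal M=\{m(\cdot,\theta_0,\tau):\tau\in\mathcal T\}$ satisfy
$$\int_0^1\sup_Q\big[\log N_2\big(r(Q\bar M^2)^{1/2},Q,\mathcal M\big)\big]^{1/2}dr<\infty,$$
where $Q$ ranges over finitely supported distributions.

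For iid data, Theorem 1 of Andrews (1993) states that this condition and an envelope moment of order greater than two imply stochastic equicontinuity under the $L^2(P)$ pseudometric on $\mathcal M$. That pseudometric is at most a multiple of $\|\tau-\tilde\tau\|_\infty$. This proves part (a).

Finally, $\|X-\hat\tau_2\|_T^2\xrightarrow{p}EV_t^2$, and $\eta^3=T^{-\gamma}$ when $q\le3k/8$. Parts (b) and (c) now follow from (2.4), (A.4), and the central limit theorem. $\square$

The proof of Theorem 2 uses four lemmas. The first records what is needed from Condition SE.

LEMMA 1: *Suppose Condition* SE *holds at $P\in\mathcal P_q^0$. Then, for $j=1,2$,*

(a) *$\|\hat\tau_j-\tau_{j0}\|\xrightarrow{p}0$ and $\|\hat\tau_j-\tau_{j0}\|_T\xrightarrow{p}0$, and*

(b) *there is a closed set $\mathcal A_j\subset L^2$ that contains $\hat\tau_j$* wp$\to1$ *and that, for every $n\ge1$, can be partitioned into at most $e^n$ Borel sets of diameter at most $C_1/\sqrt n$. The constant $C_1$ is universal.*

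PROOF: We have $m(W_t,0,\tau)=(U_t-\Delta_1(Z_t))(V_t-\Delta_2(Z_t))$. Hence, given $Z_1,\dots,Z_T$, the difference $\nu_T(\tau)-\nu_T(\tilde\tau)$ is normal with variance $\sum_j\|\tau_j-\tilde\tau_j\|_T^2$. The finite dimensional distributions of $\nu_T$ converge to those of a centered Gaussian process $\nu$, and

(A.7) $\quad\mathrm{Var}(\nu(\tau)-\nu(\tilde\tau))\ge\sum_j\|\tau_j-\tilde\tau_j\|^2.$

Fix $\varepsilon>0$. By SE(i) and finite dimensional convergence, there is a $\rho$-ball $\mathcal T(\varepsilon)$ about $\tau_0$ such that, for every finite $\mathcal F\subset\mathcal T(\varepsilon)$,

(A.8) $\quad P\big(\max_{\tau\in\mathcal F}|\nu(\tau)-\nu(\tau_0)|>\varepsilon\big)\le1/4.$

This ball contains $\hat\tau$ wp$\to1$. A nondegenerate normal variable, whatever its mean, exceeds its standard deviation in absolute value with probability greater than $1/4$. So each variable in (A.8) has standard deviation at most $\varepsilon$. With (A.7), this proves the first claim in (a).

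For the second claim, compute $\hat\tau^*$ from the same $Z_t$ and an independent copy of the errors. It satisfies SE(ii) and SE(iii), so $\nu_T(\hat\tau^*)-\nu_T(\tau_0)\xrightarrow{p}0$. Given $\hat\tau^*$ and the $Z_t$, this variable is normal with variance $\sum_j\|\hat\tau_j^*-\tau_{j0}\|_T^2$. The variance must therefore tend to zero in probability. It has the same distribution as $\sum_j\|\hat\tau_j-\tau_{j0}\|_T^2$.

Now take $\varepsilon=1$. The maximum in (A.8) has median at most one, and its terms have variance at most one. By Gaussian concentration, its mean is at most three. Sudakov's inequality states that if $N$ jointly normal centered variables have pairwise $L^2$ distances at least $r$, then $r\sqrt{\log N}$ is at most a universal multiple of their expected maximum. See Ledoux and Talagrand (1991, Ch. 3) for both facts.

By (A.7), every $r$-separated subset of $\{\tau_j:\tau\in\mathcal T(1)\}$ therefore has at most $\exp(C/r^2)$ elements. The closure of this set satisfies (b). $\square$

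In the next three lemmas, $\Lambda$ is a finitely supported distribution on $\mathbb R$. In Lemmas 2 and 3,
$$y=s\xi+N\in\mathbb R^K,$$
where $\xi$ has iid coordinates with distribution $\Lambda$ and $N$ is an independent standard normal vector. Lemma 2 is a hypercontractive inequality of a standard type.

LEMMA 2: *There is an $s_0>0$, depending only on $\Lambda$, such that for $0<s\le s_0$, all $K$, and all Borel sets $S$,*
$$E\big[P(y\in S\,|\,\xi)^2\big]\le P(y\in S)^{3/2}.$$

PROOF: First let $K=1$. Let $\omega(t,y)$ be the ratio of the density of $y$ given $\xi=t$ to its marginal density. If $\Lambda$ is supported in $[-B,B]$, then $|\log\omega(t,y)|\le2Bs|y|+B^2s^2$ for $|t|\le B$. So for small $s$, $\|\omega(t,y)-1\|_4\le1/2$ for all such $t$, where $\|\cdot\|_4$ is the $L^4$ norm under the distribution of $y$.

For a function $h$ with mean $h_0$ under $\Lambda$, write $E(h(\xi)|y)=h_0+\zeta$. Then $E\zeta=0$ and
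$$\zeta=\int(h(t)-h_0)(\omega(t,y)-1)\,d\Lambda(t).$$
Thus $4\|\zeta\|_4^2\le\mathrm{Var}\,h(\xi)$. Expanding the fourth power gives
$$E(h_0+\zeta)^4\le h_0^4+8h_0^2\|\zeta\|_4^2+3\|\zeta\|_4^4\le(h_0^2+4\|\zeta\|_4^2)^2\le(Eh(\xi)^2)^2.$$
So $h\mapsto E(h(\xi)|y)$ is a contraction from $L^2$ to $L^4$.

The same holds for all $K$, by applying this bound one coordinate at a time and using Minkowski's integral inequality. The adjoint map $f\mapsto E(f(y)|\xi)$ is then a contraction from $L^{4/3}$ to $L^2$. Apply it to $1_S$. $\square$

The next proof uses the random partition of Datar, Immorlica, Indyk, and Mirrokni (2004). Combining such partitions with hypercontractivity goes back to Motwani, Naor, and Panigrahy (2007). An *isonormal process* is a centered Gaussian process $G$ on $L^2$ with $EG(f)G(\tilde f)=\langle f,\tilde f\rangle$. We use jointly measurable versions.

LEMMA 3: *Let $s\le s_0$, and let $y^*$ be a conditionally independent copy of $y$ given $\xi$. Let $F:\mathbb R^K\to L^2$ be measurable, and let $\mu$ be the distribution of $F(y)$. For $r>0$ and an integer $n\ge1$, define*
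$$S=\big\{x\in\mathbb R^K:\ \mu\{f:\|f-F(x)\|\le e^8r\}\le e^{-8n}\big\}.$$
*Then*

(A.9) $\quad P\big(y\in S,\ y^*\in S,\ \|F(y)-F(y^*)\|\le r\big)\le2e^{-2n}.$

PROOF: Let $G_1,\dots,G_n$ be isonormal processes and let $\zeta_1,\dots,\zeta_n$ be uniform on $[0,1]$, independent of each other and of $(y,y^*)$. Define
$$h(f)=\big(\lfloor G_i(f)/r+\zeta_i\rfloor\big)_{i\le n}.$$
Two functions at distance $tr$ have the same value of $h$ with probability $p(t)^n$, where $p(t)=E(1-t|N_1|)_+$ and $N_1$ is standard normal. The function $p$ is decreasing. It satisfies $p(1)\ge1-\sqrt{2/\pi}>e^{-2}$ and $p(t)\le1/t$.

For fixed $h$, let $\{S_i\}$ be the partition of $S$ by the values of $h\circ F$. Lemma 2 and the Cauchy–Schwarz inequality give

(A.10) $\quad\sum_iP(y\in S_i,\,y^*\in S_i)\le\sum_iP(y\in S_i)^{3/2}\le\Big(\sum_iP(y\in S_i)^2\Big)^{1/2}.$

Now average over $h$. The left side of (A.10) has mean at least $e^{-2n}$ times the probability in (A.9).

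If $y^\circ$ is an independent copy of $y$, the mean of $\sum_iP(y\in S_i)^2$ is at most
$$P\big(y\in S,\ h(F(y))=h(F(y^\circ))\big)\le e^{-8n}+p(e^8)^n\le2e^{-8n}.$$
Here we have split according to whether $\|F(y)-F(y^\circ)\|\le e^8r$. By Jensen's inequality, the right side of (A.10) has mean at most $\sqrt2e^{-4n}$. $\square$

A *protocol* of length $L$ is a rule by which two parties exchange a total of $L$ bits. Each message may depend on the sender's input, on earlier messages, and on shared random variables that are independent of the inputs.

We use the following result of Hadar, Liu, Polyanskiy, and Shayevitz (2019, inequality (10), from their Theorems 4 and 5). Suppose the inputs are the two halves of $K$ iid standard bivariate normal pairs with correlation $\varrho$. Then the Kullback–Leibler divergence of the distribution of the messages from their distribution at correlation zero is at most $\varrho^2L$ bits. Shared randomness is handled by conditioning on it.

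Lemma 4 transfers this bound to bounded signals by moment matching, as in Cai and Low (2011).

LEMMA 4: *Suppose the first $M$ moments of $\Lambda$ are those of $N(0,1)$, and let $0<s\le1/2$. Party $j$ holds $y_j=s\xi_j+N_j\in\mathbb R^K$ for $j=1,2$. Each $\xi_j$ has iid coordinates with distribution $\Lambda$, and $N_1,N_2$ are standard normal vectors independent of each other and of $(\xi_1,\xi_2)$. In case $1$, $\xi_2=\xi_1$. In case $0$, $\xi_2$ is independent of $\xi_1$. For any protocol of length $L$, the total variation distance between the distributions of the messages in the two cases is at most*
$$s^2\sqrt L+C_\Lambda\sqrt K\,s^{M+1}.$$

PROOF: If $\Lambda$ is replaced by $N(0,1)$, the inputs are normal with correlation $s^2/(1+s^2)$ or zero. The cited result and Pinsker's inequality then give the bound $s^2\sqrt L$. It remains to bound the effect of the replacement.

Let $\xi\sim\Lambda$ and $N\sim N(0,1)$ be independent scalars, and let $t^2\le1/2$. The density of $t\xi+N$ is $\varphi\sum_it^iE(\xi^i)H_i/i!$, where $\varphi$ is the standard normal density and $H_i$ are the Hermite polynomials. The density of $N(0,1+t^2)$ has the same expansion with normal moments, and it is at least $\varphi/\sqrt2$. The chi-square divergence of the first distribution from the second is therefore at most
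$$\sqrt2\sum_{i>M}t^{2i}(E\xi^i-EN^i)^2/i!\le Ct^{2M+2}.$$
The last step uses $(EN^i)^2\le i!$ and the boundedness of $\xi$.

In case 0, apply this with $t=s$ to the $2K$ independent coordinates. In case 1, apply it with $t=\sqrt2s$ to the coordinates of $(y_1+y_2)/\sqrt2$. These are independent of the standard normal vector $(y_1-y_2)/\sqrt2$. Kullback–Leibler divergence is additive and is at most the chi-square divergence. So Pinsker's inequality completes the proof. $\square$

PROOF OF THEOREM 2: Suppose, contrary to part (a), that $\bar m^*(\hat\tau)=o_p(T^{-\gamma})$ at every $P\in\mathcal P_q^0$.

*Step 1: A prior.* Let $a=q/k$. Fix an integer $M>3/(2a)$ and a finitely supported $\Lambda$ whose first $M$ moments are standard normal. Gauss–Hermite quadrature provides such a distribution.

Let $\phi$ be infinitely differentiable, with compact support in $(0,1)^k$ and $\|\phi\|=1$. For each level $\ell\ge1$, write $K=2^{\ell k}$ and $\sigma=K^{-1/2-a}$. The $K$ functions
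$$\phi_{\ell c}(z)=\sqrt K\,\phi(2^\ell z-c),\qquad c\in\{0,\dots,2^\ell-1\}^k,$$
are orthonormal and have disjoint supports.

Independently across levels, draw a fair coin $b_\ell\in\{0,1\}$, and then draw $(\xi_{1\ell},\xi_{2\ell})$ as in case $b_\ell$ of Lemma 4. Set

(A.11) $\quad f_{j\ell}=\sigma\sum_c\xi_{j\ell c}\,\phi_{\ell c},\qquad\tau_{j0}=\sum_{\ell\ge1}f_{j\ell}.$

The derivatives of $f_{j\ell}$ of order $i$ are bounded by $C_i2^{\ell(i-q)}$. On a cube of side $h$, replace the terms with $2^{-\ell}\ge h$ by their Taylor polynomials of degree $\lfloor q\rfloor$, and replace the other terms by zero. Both errors are geometric sums bounded by $Ch^q$. So every realization is $q$-smooth and defines an element of $\mathcal P_q^0$.

Probabilities below include the draw of $\tau_0$. By Lemma 1(a), our supposition, and dominated convergence,

(A.12) $\quad\|\hat\tau_j-\tau_{j0}\|=o_p(1),\qquad\langle\hat\tau_1-\tau_{10},\hat\tau_2-\tau_{20}\rangle=o_p(T^{-\gamma}).$

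Fix $\lambda\in(0,1)$. From now on, $\ell\to\infty$ and

(A.13) $\quad\eta=K^{-2a/3},\qquad T=\lfloor\lambda K/\eta^2\rfloor,\qquad s^2=2\lambda\eta,\qquad n=\lceil1/(\lambda\eta^2)\rceil.$

These choices, together with $\gamma\le1/2$, give
$$K\sigma^2=\eta^3\asymp T^{-\gamma},\qquad T^{-1/2}=O(\eta^3),\qquad\frac{\sigma^2}{s^2}=\frac{\eta^2}{2\lambda K}\le\frac1{2T},\qquad\sqrt K\,s^{M+1}\to0.$$
Constants written $C$ do not depend on $\lambda$, but order symbols may.

We drop the subscript $\ell$ from $b_\ell,\xi_{j\ell},f_{j\ell},\phi_{\ell c}$. An event that holds wp$\to1$ also does so given $b=0$ or $b=1$, since each value has probability $1/2$.

*Step 2: Reduction to two parties.* Let $y_j=s\xi_j+N_j$ as in Lemma 4. Let $\Gamma$ be the $T\times K$ matrix with entries $\sigma\phi_c(Z_t)/s$. The matrix $\Gamma'\Gamma$ is diagonal. Each diagonal entry has mean at most $1/2$ and is a sum of iid nonnegative terms bounded by $O(\eta^2)$. By Bernstein's inequality, the event $\mathcal E=\{\Gamma'\Gamma\le I\}$ holds wp$\to1$.

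On $\mathcal E$, generate the vectors $Y$ (for $j=1$) and $X$ (for $j=2$) as

(A.14) $\quad\big((\tau_{j0}-f_j)(Z_t)\big)_{t\le T}+\Gamma y_j+(I-\Gamma\Gamma')^{1/2}N_j^+,$

where $N_1^+,N_2^+$ are further independent standard normal vectors. Given the coefficients and the $Z_t$, the two error vectors $\Gamma N_j+(I-\Gamma\Gamma')^{1/2}N_j^+$ are independent and standard normal. Off $\mathcal E$, generate the errors directly. The sample then has the required distribution.

Let $\Omega$ consist of the $Z_t$, $R$, $N_1^+$, $N_2^+$, and the coefficients at all levels other than $\ell$. It is independent of $(b,\xi_1,\xi_2,N_1,N_2)$, so it can serve as shared randomness. Define
$$A_j=\hat\tau_j-(\tau_{j0}-f_j)\ \text{ on }\mathcal E,\qquad A_j=0\ \text{ off }\mathcal E,\qquad\tilde f_j=(\sigma/s)\sum_cy_{jc}\phi_c.$$
Because the first stage is separately fitted, $A_j$ and $\tilde f_j$ are functions of $(y_j,\Omega)$. Thus party $j$ knows both.

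By (A.12), $\|A_j\|=o_p(1)$ and $\langle A_1-f_1,A_2-f_2\rangle=o_p(\eta^3)$. By the law of large numbers,

(A.15) $\quad\langle f_1,f_2\rangle=b\eta^3+o_p(\eta^3),\qquad\|\tilde f_j\|\le\eta/\sqrt\lambda\ \text{ wp}\to1.$

Since $N_2$ is independent of $A_1$, the variable $\langle A_1,\tilde f_2-f_2\rangle$ is normal given $A_1$, with mean zero and variance at most $\|A_1\|^2/T$. It is therefore $o_p(T^{-1/2})=o_p(\eta^3)$. The same holds with the indices reversed. Hence

(A.16) $\quad H:=\langle A_1,\tilde f_2\rangle+\langle\tilde f_1,A_2\rangle-\langle A_1,A_2\rangle=b\eta^3+o_p(\eta^3).$

*Step 3: Short descriptions of $A_1$ and $A_2$.* Fix $j$. For large $\ell$ we have $s\le s_0$. Conditional on $\Omega$, apply Lemma 3 to the map $F:y_j\mapsto A_j$, with $r=C_1/\sqrt n$. The resulting $\mu$ and $S$ depend on $\Omega$, and $S$ is empty off $\mathcal E$. We claim that

(A.17) $\quad P(y_j\in S)\to0.$

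Let $\Xi$ denote the coefficients at all levels. Let $Q(\Xi)$ be the conditional probability, given $\Xi$, of the event in (A.9). Then $EQ(\Xi)\le2e^{-2n}$.

Fix $\Xi$. Take the set $\mathcal A_j$ of Lemma 1(b) for the corresponding distribution, and call its pieces $\mathcal A_{ji}$. Given $(\Xi,\Omega)$, the vectors $y_j$ and $y_j^*$ are iid. If the two fits that they produce lie in the same piece, then $\|F(y_j)-F(y_j^*)\|\le r$. The Cauchy–Schwarz and Jensen inequalities give
$$Q(\Xi)\ge E\Big[\sum_iP(y_j\in S,\ \hat\tau_j\in\mathcal A_{ji}\,|\,\Xi,\Omega)^2\,\Big|\,\Xi\Big]\ge e^{-n}P(y_j\in S,\ \hat\tau_j\in\mathcal A_j\,|\,\Xi)^2.$$
Consequently, for each $\Xi$,
$$\Big[P(y_j\in S\,|\,\Xi)-(e^nQ(\Xi))^{1/2}\Big]_+\le P(\hat\tau_j\notin\mathcal A_j\,|\,\Xi)\to0.$$
The left side is a bounded measurable function of $\Xi$, however $\mathcal A_j$ is chosen. By dominated convergence and Jensen's inequality, $P(y_j\in S)\le(2e^{-n})^{1/2}+o(1)$. This proves (A.17).

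Now add to the shared randomness a list of $\lceil e^{9n}\rceil$ independent draws from $\mu$, made using only $\Omega$ and fresh random numbers. If $y_j\notin S$, the probability that no draw lies within $e^8r$ of $A_j$ is at most $\exp(-e^n)$. Let $\bar A_j$ be the draw nearest to $A_j$, and let $B_j=A_j-\bar A_j$. Then

(A.18) $\quad\|B_j\|\le C/\sqrt n\le C\sqrt\lambda\,\eta\ \text{ wp}\to1.$

*Step 4: The protocol.* The parties first exchange the positions of $\bar A_1$ and $\bar A_2$ in their lists. Write

(A.19) $\quad H=\langle\bar A_1,\tilde f_2-A_2\rangle+\langle\tilde f_1-B_1,\bar A_2\rangle+\langle B_1,\tilde f_2-B_2\rangle+\langle\tilde f_1,B_2\rangle.$

Party 2 now knows the first term. Party 1 knows the second and sends it.

Each of the last two terms has the form $\langle h_1,h_2\rangle$, where party $j$ knows $h_j$. By (A.15) and (A.18), $\|h_1\|\,\|h_2\|\le C\eta^2$ wp$\to1$. These terms are estimated by a sign protocol similar to that of Kremer, Nisan, and Ron (1999). Using fresh shared independent isonormal processes $G_1,\dots,G_n$, party 1 sends $\|h_1\|$ and the signs of the $G_i(h_1)$. Party 2 computes
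$$\sqrt{\pi/2}\;\|h_1\|\,\frac1n\sum_{i=1}^n\mathrm{sgn}(G_i(h_1))\,G_i(h_2).$$
Given $(h_1,h_2)$, this has mean $\langle h_1,h_2\rangle$ and variance at most $\pi\|h_1\|^2\|h_2\|^2/(2n)$. The latter is at most $C\lambda\eta^6$ wp$\to1$.

Party 1 has sent three real numbers, each of which is $o_p(1)$. Clip them to $[-1,1]$ and round them to within $1/T$. They then take $O(\log T)=o(n)$ bits, and the added error is $O_p(1/T)=o_p(\eta^3)$.

Let $\hat H$ be party 2's resulting estimate of (A.19). Party 2 sends the final bit $\hat b=1(\hat H>\eta^3/2)$. For large $\ell$, the total length is at most $30n$.

By (A.16) and Chebyshev's inequality, $P(\hat b\ne b\,|\,b)\le C\lambda+o(1)$ for both values of $b$. On the other hand, Lemma 4 and (A.13) give
$$P(\hat b=1\,|\,b=1)-P(\hat b=1\,|\,b=0)\le2\lambda\eta\sqrt{30n}+o(1)\le11\sqrt\lambda+o(1).$$
Hence $1-2C\lambda\le11\sqrt\lambda$, which is false for small $\lambda$. This proves part (a).

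For part (b), take the distribution given by part (a). Lemma 1(a) gives $\|X-\hat\tau_2\|_T^2\xrightarrow{p}1$. If $q<3k/8$, then $\gamma<1/2$. So by (2.4), $\hat\theta-\theta_0=o_p(T^{-\gamma})$ would imply $\bar m^*(\hat\tau)=o_p(T^{-\gamma})$, contrary to part (a). $\square$

## References

Andrews, D. W. K. (1993): "Empirical Process Methods in Econometrics," Cowles Foundation Discussion Paper No. 1059, Yale University.

Andrews, D. W. K. (1994): "Asymptotics for Semiparametric Econometric Models via Stochastic Equicontinuity," *Econometrica*, 62, 43–72.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

Cai, T. T. and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

Chen, Q., V. Syrgkanis, and M. Austern (2022): "Debiased Machine Learning without Sample-Splitting for Stable Estimators," *Advances in Neural Information Processing Systems*, 35.

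Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Datar, M., N. Immorlica, P. Indyk, and V. S. Mirrokni (2004): "Locality-Sensitive Hashing Scheme Based on p-Stable Distributions," in *Proceedings of the Twentieth Annual Symposium on Computational Geometry*, 253–262.

Donald, S. G. and W. K. Newey (1994): "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis*, 50, 30–40.

Escanciano, J. C. and G. Gazzei (2026): "Debiasing Functionals of Conditional Distributions," arXiv:2610.38529.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019): "Communication Complexity of Estimating Correlations," in *Proceedings of the 51st Annual ACM Symposium on Theory of Computing*. Numbering as in arXiv:1901.09100.

Johnson, W. B. and J. Lindenstrauss (1984): "Extensions of Lipschitz Mappings into a Hilbert Space," *Contemporary Mathematics*, 26, 189–206.

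Kremer, I., N. Nisan, and D. Ron (1999): "On Randomized One-Round Communication Complexity," *Computational Complexity*, 8, 21–49.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*. Berlin: Springer.

McGrath, S. and R. Mukherjee (2022): "Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional," arXiv:2212.14857.

Motwani, R., A. Naor, and R. Panigrahy (2007): "Lower Bounds on Locality Sensitive Hashing," *SIAM Journal on Discrete Mathematics*, 21, 930–935.

Newey, W. K. and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Robinson, P. M. (1988): "Root-N-Consistent Semiparametric Regression," *Econometrica*, 56, 931–954.

van der Laan, M. J. and D. Rubin (2006): "Targeted Maximum Likelihood Learning," *International Journal of Biostatistics*, 2, Article 11.
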